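# The Consistency of NML for Convex Regression Models with Increasing Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

***Abstract*—Schmidt and Makalic showed that exact minimum description length criteria select the order of a linear regression consistently as the noise vanishes. This paper examines how far that conclusion extends to convex models of any dimension, finite or infinite, for the exact normalized maximum likelihood (NML) code in Gaussian noise of known variance. The main result bounds the redundancy of NML from below at every signal in a convex model, with no exceptional set. It follows that NML is consistent for any finite list of convex classes with distinct polynomial entropy exponents below two. A centrally symmetric convex model is rejected in favour of every true competitor of negligible complexity if and only if quartering the noise variance eventually multiplies its complexity by a factor bounded away from two. Exactness alone does not ensure consistency: for a pair of nested ellipsoids, NML selects the larger with probability tending to one at every nonzero signal in the smaller.**

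***Index Terms*—Model Selection, Consistency, Minimum Description Length, Normalized Maximum Likelihood, Convex Models**

## I. Introduction

A selection rule is consistent at high signal-to-noise ratio if its probability of choosing the simplest correct model tends to one as the noise variance tends to zero. Ding and Kay [1] found that the Bayesian information criterion lacks this property. Schmidt and Makalic [2] showed that, in nested linear regression, the property is restored when this asymptotic formula is replaced by an exact minimum description length (MDL) criterion. Later work has treated residual ratio rules and sparse regression [3], [4]. These results concern models of finite dimension, whereas the MDL principle is also meant to compare hypotheses such as "smooth", "monotone" and "convex".

We consider data
$$y_i=\mu_i^*+\sqrt{\tau}\,\xi_i,\qquad i=1,\dots,n,\tag{1}$$
where the $\xi_i$ are independent $N(0,1)$ variables and $n\le\infty$. When $n=\infty$ we take $\mu^*\in\ell^2$, and (1) is regression in white noise, written in an orthonormal basis. The variance $\tau$ is treated as known. This is no restriction when $n=\infty$, since $\tau$ is then a function of the data, but for finite $n$ it differs from the setting of [2]. We write $t=\tau^{-1/2}$, and $|\cdot|$ for the Euclidean norm.

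A *model* is a nonempty closed set $K$ of signals with finite Gaussian width
$$w(K)=\mathrm E\sup_{\mu\in K}\langle\mu,\xi\rangle .$$
This is exactly the condition under which the normalized maximum likelihood (NML) code [5] exists [6]. Suprema are taken over a countable dense subset, whose choice matters only on a null event. Let
$$\ell(\mu)=\frac{\langle\mu,y\rangle-|\mu|^2/2}{\tau}$$
be the log-likelihood relative to pure noise. Up to a term common to all models, the NML description length is
$$I(K)=-\sup_{\mu\in K}\ell(\mu)+C(t),\qquad C(t)=\log \mathrm E_0\exp\Big\{\sup_{\mu\in K}\ell(\mu)\Big\},\tag{2}$$
where $\mathrm E_0$ denotes expectation under $\mu^*=0$. The term $C$ is the *complexity* of $K$. Given models $K_1,\dots,K_q$, the estimate $\hat k$ minimises $I(K_k)$.

In finite dimensions, an unnecessarily large model gains a stochastically bounded amount of log-likelihood and pays a diverging penalty. This is the mechanism behind [2]. For smoothness classes the gain and the penalty diverge *at the same rate*, and neither generally has a closed form. Consistency then depends on their difference, which is the redundancy of the code.

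Existing results do not control this difference. Mourtada [6] identified $e^C$ with the Wills functional of convex geometry and determined $C$ up to constant factors. Local Gaussian widths govern least squares over convex sets [7], and have been compared with intrinsic volumes in [6], [8]. However, estimates up to constant factors give no lower bound on the difference of two terms of the same order. The classical lower bounds on redundancy [9], [10] allow a small exceptional set of signals, which may contain the whole of the simpler model. The general consistency theorem in [9] is for Bayesian mixtures and holds almost everywhere under the prior. Exceptional points do matter for NML, as Csiszár and Shields [11] showed for Markov chains of unbounded order. We know of no earlier consistency theorem for exact NML over general infinite-dimensional convex models.

This paper has two aims: (i) to prove a lower bound on the redundancy of NML at *every* signal of *every* convex model, and to deduce a general consistency theorem from it; and (ii) to show that none of the three conditions in that theorem, on growth, separation and convexity, can be dropped.

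## II. Redundancy of NML for convex models

For a signal $\mu$, define
$$G(\mu)=\sup_{v\in t(K-\mu)}\Big\{\langle v,\xi\rangle-\frac{|v|^2}{2}\Big\},\qquad F(\mu)=\mathrm E\,G(\mu).$$
If the data are generated by $\mu$, then $G(\mu)=\sup_K\ell-\ell(\mu)$. A change of measure therefore gives
$$I(K)+\ell(\mu)=C-G(\mu),\qquad \mathrm E\,e^{G(\mu)}=e^{C}.\tag{3}$$
Thus $C-F(\mu)\ge0$ is the *redundancy* at $\mu$, that is, the Kullback–Leibler divergence from the true distribution to the NML distribution. Note that $G(\mu)\geq0$ if $\mu\in K$.

For convex $K$, with intrinsic volumes $V_j(K)\geq 0$, it is known [6], [12] that
$$e^{C(t)}=\sum_{j\ge0}V_j(K)\Big(\frac{t}{\sqrt{2\pi}}\Big)^j,\qquad 0\le C(t)\le t\,w(K).\tag{4}$$
The inequalities extend to all models by taking convex hulls. For convex $K$, (4) shows that $C$ is smooth and is a convex function of $\log t$.

It is also a concave function of $t$, with $C(0)=0$. Indeed, in finite dimensions $e^{C(t)}$ is proportional to $\int e^{-\mathrm{dist}(x,tK)^2/2}dx$. The integrand is jointly log-concave in $(x,t)$, so Prékopa's theorem applies. The general case follows by the approximation described below.

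For a convex model with more than one point, put
$$D(t)=t\,C'(t),\qquad r(t)=\frac{D(t)}{C(t)}\in(0,1].$$
If $K$ has finite dimension $d$, then $C=d\log t+O(1)$ and $D\to d$. In general $D$ acts as an effective dimension. It is the central intrinsic volume [13] of $tK/\sqrt{2\pi}$.

*Theorem 1:* Let $K$ be a convex model with more than one point. For every $t>0$,
$$\kappa(r)\ \le\ \inf_{\mu\in K}\frac{C-F(\mu)}{C}\ \le\ \min\Big\{1-\frac r3,\ 3\sqrt{1-r}\Big\},\tag{5}$$
where
$$\kappa(r)=\max\Big\{1-\frac{3r}{2},\ \frac{(1-r)^2}{32}\Big\}.$$

Thus the redundancy is asymptotic to $C$ uniformly on $K$ exactly when $r\to0$. It is uniformly of order $C$ exactly when $r$ stays away from one.

We use three standard inequalities [14]. Here $\gamma$ is the standard Gaussian measure on a Euclidean space.

- *Poincaré:* if $Z$ has density proportional to $e^{-\varphi}$ and $\nabla^2\varphi\succeq s\mathbf I$, then $\mathrm{var}\,h(Z)\le s^{-1}\mathrm E|\nabla h(Z)|^2$.
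- *Logarithmic Sobolev:* a density $p$ with respect to $\gamma$ satisfies $\int p\log p\,d\gamma\le\frac12\int|\nabla\log p|^2p\,d\gamma$.
- *Concentration:* if $h$ is 1-Lipschitz, then $\mathbb P\{h(\xi)\ge \mathrm Eh(\xi)+z\}\le e^{-z^2/2}$ for $z\geq0$.

We also need a comparison lemma. It combines Gaussian interpolation with Fathi's observation [15] that the Hessian of a convex potential is a Stein kernel for its gradient.

*Lemma 1:* Let $Z\in\mathbb R^d$ have density proportional to $e^{-\varphi}$. Suppose that $\nabla\varphi$ is Lipschitz and that $\nabla^2\varphi=\mathbf I-A$, with $0\preceq A\preceq\mathbf I$ almost everywhere. Put $N=\nabla\varphi(Z)$. Every convex function $H$ with a 1-Lipschitz gradient satisfies
$$0\le \mathrm EH(\xi)-\mathrm EH(N)\le\tfrac12\,\mathrm E\,\mathrm{tr}A(Z).$$

*Proof:* A log-concave density has exponential tails. Hence, for any Lipschitz vector field $b$, integration by parts gives
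$$\mathrm E\langle N,b(Z)\rangle=\mathrm E\,\mathrm{div}\,b(Z).\tag{6}$$
After mollification we may assume that $H$ is smooth. Take $\xi$ independent of $Z$, and let $X_\lambda=\sqrt\lambda N+\sqrt{1-\lambda}\,\xi$. Applying (6) in $Z$ and Gaussian integration by parts in $\xi$ gives
$$\frac{d}{d\lambda}\mathrm EH(X_\lambda)=-\frac12\,\mathrm E\,\mathrm{tr}\big\{\nabla^2H(X_\lambda)A(Z)\big\}.$$
Since $0\preceq\nabla^2H\preceq\mathbf I$, the trace lies between $0$ and $\mathrm{tr}A(Z)$. Integrate over $0<\lambda<1$. □

*Proof of Theorem 1:* Rescale $K$ so that $t=1$, and write $\bar F=\sup_{\mu\in K}F(\mu)$.

*Reduction to finite dimensions.* Take increasing polytopes in $K$ that contain a given $\mu\in K$ and have dense union. Their values of $G(\mu)$, $F(\mu)$ and $C(\cdot)$ increase to those of $K$. Their values of $D$ converge, because the complexities are concave and their limit is differentiable. Their values of $\bar F$ are at most that of $K$. It therefore suffices to treat a polytope in $\mathbb R^d$.

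Let $\Pi$ be the projection onto $K$, and put
$$g(x)=\max_{\theta\in K}\big\{\langle\theta,x\rangle-|\theta|^2/2\big\}=\frac{|x|^2-\mathrm{dist}(x,K)^2}{2}.$$
Then $g$ is convex, $\nabla g=\Pi$, and $0\preceq\nabla\Pi\preceq\mathbf I$ almost everywhere. Let $H_\mu$ be the same function formed from $K-\mu$, so that $F(\mu)=\mathrm EH_\mu(\xi)$.

Let $Y$ have the NML distribution $e^{g-C}d\gamma$, and set $U=\Pi(Y)$. Its potential is $\mathrm{dist}(x,K)^2/2$, with gradient $x-\Pi(x)$. The derivative at $t=1$ of $\max_{\theta\in K}\{t\langle\theta,x\rangle-t^2|\theta|^2/2\}$ is $\langle\Pi(x),x-\Pi(x)\rangle$. Hence, using (6),
$$D=\mathrm E\langle U,Y-U\rangle=\mathrm E\,\mathrm{tr}\nabla\Pi(Y).\tag{7}$$

*First lower bound.* The vector $N=Y-U$ is an outward normal to $K$ at $U$, so
$$H_\mu(N)\le\max_{\theta\in K}\langle\theta-\mu,N\rangle=\langle U-\mu,N\rangle .$$
The last expression has mean $D$, by (6) and (7). Lemma 1 with $A=\nabla\Pi$ now gives $F(\mu)\le 3D/2$, as required.

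*Second lower bound.* Translate $K$ so that $\mu=0$, and write $F=F(0)$ and $R=C-F$. Put
$$u=\Pi(\xi),\qquad a=\mathrm E|u|^2,\qquad b=\mathrm E\langle u,\xi\rangle=\mathrm E\,\mathrm{tr}\nabla\Pi(\xi).$$
Then $F=b-a/2$. As $0\in K$, we have $\langle u,\xi-u\rangle\ge0$. Thus $a\le b\le2F\le 2C$.

For $\lambda\ge0$, the map $x\mapsto x+\lambda\Pi(x)$ is a bi-Lipschitz bijection. Making this change of variables in $e^C=\int e^gd\gamma$ and applying Jensen's inequality gives
$$C\ge\mathrm E\Big[g(\xi+\lambda u)-\lambda\langle u,\xi\rangle-\frac{\lambda^2}{2}|u|^2+\log\det\big(\mathbf I+\lambda\nabla\Pi(\xi)\big)\Big].$$
Convexity gives $g(\xi+\lambda u)\ge g(\xi)+\lambda|u|^2$. The eigenvalues of $\nabla\Pi$ lie in $[0,1]$, so the log-determinant is at least $(\lambda-\lambda^2/2)\,\mathrm{tr}\nabla\Pi(\xi)$. Therefore $R\ge\lambda a-\lambda^2(a+b)/2$. Taking $\lambda=a/(a+b)$ yields
$$R\ge\frac{a^2}{2(a+b)}\ge\frac{a^2}{8C}.\tag{8}$$

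To bound $a$ from below, note that $2u\in2K$. Concavity of $C$ and Jensen's inequality give
$$C+D\ \ge\ C(2)\ \ge\ \mathrm E\big[2\langle u,\xi\rangle-2|u|^2\big]=2F-a .$$
Hence $a\ge C-D-2R$. If $R<(C-D)/4$, then $a\ge(C-D)/2$, and (8) gives
$$R\ge\frac{(C-D)^2}{32\,C}.$$
The same inequality is immediate if $R\ge(C-D)/4$.

*Upper bounds.* We locate a signal of small redundancy by revealing part of $Y$. This is a two-step form of the decomposition used in [16]. Fix $s\in(0,1)$ and write
$$Y=\sqrt s\,Z_1+\sqrt{1-s}\,Z_2,$$
where $(Z_1,Z_2)$ has density $e^{g(Y)-C}$ with respect to $\gamma\otimes\gamma$. Put
$$M=\mathrm E[U\mid Z_1],\qquad v=\mathrm E|U-M|^2 .$$
Convexity ensures that $M\in K$.

Given $Z_1$, the law of $Z_2$ satisfies Lemma 1 with $A=(1-s)\nabla\Pi(Y)$ and $N=Z_2-\sqrt{1-s}\,U$. Consequently
$$\bar F\ge \mathrm E\,F(M)\ge\mathrm E H_M(N)\ge\mathrm E\langle U-M,N\rangle-\frac v2=\sqrt{1-s}\,D-\frac v2,\tag{9}$$
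where the last step uses (6) conditionally on $Z_1$.

The conditional potential has Hessian at least $s\mathbf I$. The Poincaré inequality therefore gives
$$v\le\frac{1-s}{s}\,\mathrm E\,\mathrm{tr}\big\{(\nabla\Pi(Y))^2\big\}\le\frac{1-s}{s}D .$$
With $s=3/4$, (9) becomes $\bar F\ge D/3$. This is the first upper bound.

For the second, (7) shows that the relative entropy of $(Z_1,Z_2)$ with respect to $\gamma\otimes\gamma$ is
$$\mathrm Eg(Y)-C=D+\tfrac12\mathrm E|U|^2-C.$$
Split it into the contributions of $Z_1$ and of $Z_2$ given $Z_1$. The corresponding log-densities with respect to $\gamma$ have gradients $\sqrt s\,M$ and $\sqrt{1-s}\,U$. Two applications of the logarithmic Sobolev inequality give
$$D+\tfrac12\mathrm E|U|^2-C\le\tfrac s2\,\mathrm E|M|^2+\tfrac{1-s}2\,\mathrm E|U|^2=\tfrac12\mathrm E|U|^2-\tfrac s2v .$$
Thus $v\le2(C-D)/s$. Using $\sqrt{1-s}\ge1-s$ in (9), we obtain
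$$\frac{C-\bar F}{C}\le(1-r)+s+\frac{1-r}{s}.$$
Take $s=\sqrt{1-r}$, or let $s\to0$ if $r=1$. □

## III. Consistency of NML with decreasing noise variance

From now on, $c$ denotes a positive constant that is independent of $t$ and may change between appearances. The symbol $\asymp$ denotes equality up to such constants in the limit considered. Subscripts on $C$, $G$ and $r$ indicate the model, and
$$\bar r=\limsup_{t\to\infty}r(t).$$

*Theorem 2:* Let $K_1,\dots,K_q$ be models, and let $\mu^*\in K_{k^*}$. Suppose that every other model $K_k$ containing $\mu^*$ is convex, has more than one point, and satisfies
$$\bar r_k<1,\qquad \limsup_{t\to\infty}\frac{C_{k^*}(t)}{C_k(t)}<\kappa(\bar r_k).\tag{10}$$
Then $\mathbb P\{\hat k=k^*\}\to1$ as $\tau\to0$.

*Proof:* We first bound the probability of overfitting. For a convex model containing $\mu^*$, the variable $G=G(\mu^*)$ and its mean $F$ satisfy
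$$\mathrm{var}(G)\le2F,\qquad \mathbb P\{G\ge x\}\le e^{-(\sqrt x-\sqrt F)^2}\quad(x\ge F).\tag{11}$$
To see this for a polytope, note that the gradient of $G$ in $\xi$ is the projection $u$ of $\xi$ onto $t(K-\mu^*)$. Since $\langle u,\xi-u\rangle\ge0$, we have $|\nabla G|^2\le2G$. The Poincaré inequality gives the variance bound. Also $\sqrt{2G}$ is 1-Lipschitz with mean at most $\sqrt{2F}$, which gives the tail bound. Both bounds pass to increasing limits of polytopes.

Let $k\ne k^*$ and $\mu^*\in K_k$. By (3), the event $I(K_k)\le I(K_{k^*})$ implies $G_k\ge C_k-C_{k^*}$. Theorem 1 gives $\mathrm EG_k\le\{1-\kappa(r_k)\}C_k$. Hence, at every noise level for which $C_{k^*}<\kappa(r_k)C_k$,
$$\mathbb P\{I(K_k)\le I(K_{k^*})\}\le\exp\Big\{-\frac{\big(\kappa(r_k)C_k-C_{k^*}\big)^2}{4C_k}\Big\}.\tag{12}$$
The function $\kappa$ is continuous and decreasing, so (10) makes this at most $e^{-cC_k}$ for large $t$. Moreover $C_k\to\infty$, because $K_k$ contains a segment.

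For underfitting, suppose that $\mu^*$ is at distance $\delta>0$ from $K_k$. Then
$$G_k\le t\sup_{\theta\in K_k}\langle\theta-\mu^*,\xi\rangle-\frac{t^2\delta^2}{2}.\tag{13}$$
The supremum is finite almost surely and does not depend on $t$. Selection of $K_k$ requires $G_k\ge-C_{k^*}\ge-t\,w(K_{k^*})$, and by (13) the probability of this tends to zero. A union bound over $k$ completes the proof. □

The bound (12) is not asymptotic and does not involve $n$. It therefore also applies when the sample size, the design and the models change with $\tau$.

### A. Consistency for smoothness and shape classes

Let $N(\epsilon)$ be the number of balls of radius $\epsilon$ needed to cover a model. Say that the model has *entropy exponent* $p$ if $\log N(\epsilon)\asymp\epsilon^{-p}$ as $\epsilon\to0$. In $L^2$, Sobolev and Hölder balls of smoothness $\alpha$ on $[0,1]^d$ have $p=d/\alpha$. Uniformly bounded monotone functions on $[0,1]$ have $p=1$, and uniformly bounded convex functions have $p=1/2$ [17], [18].

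*Corollary 1:* Consider finitely many convex models, each of which has either finite dimension or an entropy exponent in $(0,2)$. Suppose that the finite dimensions are distinct and that the exponents are distinct. List the finite-dimensional models first, by increasing dimension, and then the others, by increasing exponent. For every signal in their union, NML selects the first model containing it with probability tending to one.

*Proof:* A model with exponent $p$ has
$$C(t)\asymp t^\rho,\qquad \rho=\frac{2p}{2+p}<1.\tag{14}$$
This rate is known [6], and we recall the argument. Put $\epsilon=t^{-2/(2+p)}$, so that $\epsilon^{-p}=t^2\epsilon^2=t^\rho$.

Cover the model by $N(\epsilon)$ balls. By Dudley's entropy integral, each piece has width $O(\epsilon^{1-p/2})$. Since $e^C$ is subadditive over unions, (4) gives
$$C\le\log N(\epsilon)+O(t\epsilon^{1-p/2})=O(t^\rho).$$
Conversely, for small $c$ the model contains $M=\lfloor e^{ct^\rho}\rfloor$ points separated by $\epsilon$. Maximum likelihood identifies each of them with probability at least $1-Me^{-t^2\epsilon^2/8}\ge1/2$. Summing these probabilities gives $e^C\ge M/2$, which proves (14).

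For $A>1$, concavity gives $C(t/A)\le C(t)-(1-1/A)D(t)$. Thus
$$C(t)-D(t)\ge C(t/A)-C(t)/A\ge c\,t^\rho$$
if $A$ is a large enough constant. Hence $\bar r<1$. Every earlier model in the list has complexity $o(t^\rho)$, so (10) holds.

A model of finite dimension $d\ge1$ has $\bar r=0$ and $\kappa(\bar r)=1$. For an earlier model of dimension $d^*$, the ratio in (10) tends to $d^*/d<1$. Theorem 2 now applies. □

### B. Necessity of the growth condition

Concavity gives $D(2t)/2\le C(2t)-C(t)\le D(t)$. It follows that
$$\bar r<1\iff\limsup_{t\to\infty}\frac{C(2t)}{C(t)}<2 .$$
For symmetric models this is the exact condition under which NML yields to all much simpler true models, nested or not.

*Theorem 3:* Let $K=-K$ be a convex model with more than one point. The following are equivalent:

(i) $\bar r<1$;

(ii) for every model $K_0$ with $C_0(t)/C(t)\to0$, and every $\mu^*\in K_0$, we have $\mathbb P\{I(K_0)<I(K)\}\to1$.

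*Proof:* Theorem 2 shows that (i) implies (ii). Suppose now that $\bar r=1$, and take $\mu^*=0$.

Averaging feasible vectors in the definition of $G$ gives $2G(0)\ge G(\mu)+G(-\mu)$. Symmetry gives $F(\mu)=F(-\mu)$. Hence
$$F(0)=\sup_{\mu\in K}F(\mu).\tag{15}$$
By Theorem 1, there are $t_j\to\infty$, with $t_j\ge1$, at which
$$C\ge4^j,\qquad D\ge C/2,\qquad C-F(0)\le4^{-j}C .$$
These conditions force $K$ to be infinite-dimensional. Put $d_j=\lceil2^{-j}C(t_j)\rceil$ and
$$K_0=\prod_{j\ge1}[-1/t_j,\,1/t_j]^{d_j}.$$
By (4), $\sum_jd_j/t_j<\infty$, so $K_0$ is a model. Complexity is additive over products, and (4) for an interval gives
$$C_0(t)\le\sum_jd_j\log(1+t/t_j).\tag{16}$$

For every $j$ and $t$,
$$C(t)\ge\tfrac12C(t_j)\log(1+t/t_j).$$
For $t\le t_j$ this follows from concavity in $t$. For $t\ge t_j$ it follows from convexity in $\log t$, which gives $C(t)\ge C(t_j)+D(t_j)\log(t/t_j)$.

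The $j$th term of (16) is therefore at most $2^{2-j}C(t)$. The same inequality shows that $C(t)/\log t\to\infty$, so each fixed term is $o(C(t))$. Dominated convergence gives $C_0/C\to0$.

Now let $t=t_j$, and put $X=C-G(0)$ and $X_0=C_0-G_0(0)$. Since $\mathrm Ee^{-X}=1$, the negative part of $X$ has mean at most one. Thus
$$\mathrm E\max(X,0)\le4^{-j}C(t_j)+1=o(d_j).$$

The $j$th block of $K_0$ contributes to $X_0$ a sum of $d_j$ independent copies of a fixed variable. Its mean is the divergence from $N(0,1)$ to the NML distribution of $[-1,1]$, which is positive. The other blocks contribute a variable $X'$ with $\mathrm Ee^{-X'}=1$, which is bounded below in probability.

Hence $X_0\ge cd_j>X$ with probability tending to one. By (3), NML prefers $K$ along the sequence $t_j$, so (ii) fails. □

### C. Inconsistency for models of the same order

The ratio condition in (10) cannot be replaced by divergence of the difference of the complexities. Fix $\alpha>1/2$, and put $\eta_i=1/\log(1+i)$ and $\rho=2/(2\alpha+1)$. Define
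$$\|\mu\|_1^2=\sum_ii^{2\alpha}\mu_i^2,\qquad \|\mu\|_2^2=\sum_i\frac{i^{2\alpha}\mu_i^2}{(1+\eta_i)^2}.$$
Let $K_1\subset K_2$ be the unit balls of these two norms. The first is a Sobolev ellipsoid, with entropy exponent $1/\alpha$.

*Theorem 4:* For these models, $C_2(t)-C_1(t)\ge c\,t^\rho/\log t$ for large $t$. Nevertheless, for every nonzero $\mu^*\in K_1$ there is a $c>0$ such that
$$\mathbb P\{I(K_2)\le I(K_1)-c\,t^\rho\}\to1\quad\text{as }\tau\to0 .$$

*Proof:* If $\psi$ is concave and $\psi(t)\asymp t^\rho$, then for large $t$,
$$\psi(bt)-\psi(at)\ge c(b-a)t^\rho,\qquad 0\le a<b\le2.\tag{17}$$
This follows by comparing the slope on $[at,bt]$ with the slope on $[2t,At]$, for a large constant $A$.

By (14), this applies to $C_1$, and so $D_1\asymp t^\rho$. Let $f(t)$ be the value of $F(0)$ for $K_1$. Theorem 1 and (15) give $D_1/3\le f\le3D_1/2$. The function $f$ is concave, because the set $\{(v,t):v\in tK_1\}$ is convex and the objective defining $G$ is concave. Thus (17) also applies to $f$.

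Superscripts $\le m$ and $>m$ will denote projection onto the corresponding coordinates.

*The complexities.* We have $K_1\subset K_1^{\le m}\times K_1^{>m}$ and $(1+\eta_m)K_1^{\le m}\subset K_2$. The Cauchy–Schwarz inequality gives $w(K_1^{>m})=O(m^{1/2-\alpha})$. Therefore
$$C_1\big((1+\eta_m)t\big)\le C_2(t)+O(t\,m^{1/2-\alpha}).$$
Taking $m=\lceil t^{2/(2\alpha-1)}\rceil$ and using (17) proves the first assertion.

For an upper bound, fix $m$ and let $B$ multiply the first $m$ coordinates by three. Then $K_2\subset(1+\eta_m)BK_1$. In finite dimensions, $\mathrm{dist}(Bx,BK)\ge\mathrm{dist}(x,K)$ for any set $K$. A change of variables therefore shows that applying $B$ increases complexity by at most $m\log3$. By truncation this also holds for $K_1$. Concavity now gives
$$C_2(t)\le(1+\eta_m)C_1(t)+m\log3 .$$
As $m$ is arbitrary,
$$C_2-C_1=o(t^\rho).\tag{18}$$

*The likelihoods.* Write $\mu=\mu^*$. Since $\mu\ne0$, we have $\|\mu\|_2<\|\mu\|_1\le1$. Choose $a$ and $b$ with
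$$\sqrt{1-\|\mu\|_1^2}<a<b<\sqrt{1-\|\mu\|_2^2}.$$
Then fix $m$ so large that
$$\|\mu\|_2^2+\big(b+\|\mu^{>m}\|_1\big)^2\le1,\qquad \sqrt{1-\|\mu^{\le m}\|_1^2}+\|\mu^{>m}\|_1<a.\tag{19}$$
For $x>0$, define
$$T(x)=\sup_{v\in xtK_1^{>m}}\big\{\langle v,\xi\rangle-|v|^2/2\big\}.$$
The first inequality in (19) gives $\mu+bK_1^{>m}\subset K_2$, so $G_2(\mu)\ge T(b)$.

Every $\theta\in K_1$ satisfies $\|\theta^{>m}\|_1^2\le1-\|\theta^{\le m}\|_1^2$. By the second inequality in (19) and continuity, there is a $\delta>0$ such that $(\theta-\mu)^{>m}\in aK_1^{>m}$ whenever $\theta\in K_1$ and $|\theta-\mu|\le\delta$. By (13), all other points of $K_1$ have lower likelihood than $\mu$, with probability tending to one. On that event,
$$G_1(\mu)\le\frac12\sum_{i\le m}\xi_i^2+T(a).$$

Finally, $f(xt)-m/2\le\mathrm ET(x)\le f(xt)$, and (11) gives $\mathrm{var}\,T(x)=O(t^\rho)$. By (17) and Chebyshev's inequality, $G_2(\mu)-G_1(\mu)\ge ct^\rho$ with probability tending to one. Combine this with (3) and (18). □

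This failure cannot occur when the smaller model is coded by a Bayesian mixture with a fixed prior. Under that mixture, Markov's inequality shows that another code wins by $x$ with probability at most $e^{-x}$. It therefore cannot win by a diverging margin on a set of signals of positive prior probability.

### D. Inconsistency without convexity

Corollary 1 is false without convexity, even when the smaller model has dimension one. The example is modelled on the frozen phase of the random energy model [19]. Let $e_i$ be the coordinate vectors, and put
$$K_0=\{xe_1:|x|\le1\},\qquad K=K_0\cup\{e_i/\log i:i\ge2\}.$$
The model $K$ has entropy exponent one, the same as the class of bounded monotone functions.

*Theorem 5:* If $\mu^*=0$, then $\mathbb P\{I(K)<I(K_0)\}\to1$ as $\tau\to0$.

*Proof:* We have $C_0=\log(1+t\sqrt{2/\pi})$ and $G_0(0)\le\xi_1^2/2$. Thus $C_0-G_0(0)\to\infty$, and it suffices to show that $C-G(0)$ is bounded above in probability.

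Put $b_i=t/\log i$, $Z_i=b_i\xi_i-b_i^2/2$ and $h=(2t)^{2/3}/2$. Then $b_i^2\le2h$ when $\log i\ge h$. For $x>0$, define
$$S(x)=\sum_{\log i\ge h}\mathbb P\{Z_i>x\}=\sum_{\log i\ge h}Q\Big(\frac{x}{b_i}+\frac{b_i}{2}\Big),$$
where $Q$ is the standard normal tail function. The function $S$ is finite and continuous, and decreases to zero. Since $Q(a+b)\le Q(a)e^{-ab}$ for $a,b\ge0$,
$$S(x+z)\le S(x)e^{-1.05z}\qquad(x\ge1.1h,\ z\ge0).\tag{20}$$

There are at least $ce^{2h}$ indices with $\log i\in[2h-1,2h]$. For these, $b_i^2\sim h/2$ and
$$\mathbb P\{Z_i>1.1h\}=e^{-(1.35^2+o(1))h}.$$
As $1.35^2<2$, we have $S(1.1h)\to\infty$.

Fix $M>0$. For large $t$, choose $x\ge1.1h$ with $S(x)=M$. Independence gives $\mathbb P\{G(0)\le x\}\le e^{-M}$. There are fewer than $e^h$ indices with $\log i<h$, and each has $\mathrm Ee^{Z_i}=1$. Hence, by (20),
$$e^C\le e^{C_0}+e^h+e^x+\int_0^\infty e^{x+z}S(x+z)\,dz\le(3+20M)e^x .$$
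Therefore $C-G(0)\le\log(3+20M)$ with probability at least $1-e^{-M}$. Since $M$ is arbitrary, the result follows. □
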